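\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\title{Koml\'os--Major--Tusn\'ady approximation for stationary sequences of bounded random variables: the exact $\phi$-mixing condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a centered stationary sequence of bounded real random variables with positive asymptotic variance. We prove that its partial sums can be coupled with a Brownian motion, with error $O(\ln n)$ and exponential tails, whenever $\sum_k k^{-1/2}\phi(k)<\infty$. No weaker condition on the $\phi$-mixing rate is sufficient. When $\phi(k)=O(k^{-\beta})$, the worst-case mean error of the best coupling is of order $\ln n$, $(\ln n)^2$ or $n^{1/2-\beta}$, according as $\beta>1/2$, $\beta=1/2$ or $0<\beta<1/2$. The proof rests on a general principle: for bounded variables, a Berry--Esseen bound of order $n^{-1/2}$ that holds uniformly given the past already implies the logarithmic coupling. We give applications to Cram\'er type moderate deviations for the maximum, to projective conditions and to contracting Markov chains.
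\end{abstract}

\section{Introduction}

Let $(X_i)_{i\in\mathbf Z}$ be a strictly stationary sequence of centered real random variables. Set
\[
S_0=0,\qquad S_n=\sum_{i=1}^n X_i,\qquad \sigma^2=\lim_{n\to\infty}\frac1n\,\E S_n^2,
\]
when the limit exists. A \emph{coupling} is a realization of the sequence and of a standard Brownian motion $B$ on one probability space. Its error up to time $n$ is
\[
\Delta_n=\sup_{0\le t\le n}\big|S_{\lfloor t\rfloor}-\sigma B_t\big|.
\]
We say that the sequence satisfies the \emph{KMT inequality} if there are a coupling and a constant $C$ such that
\begin{equation}\label{KMT}
\PP\big(\Delta_n\ge C(\ln n+x)\big)\le e^{-x}\qquad\text{for all } n\ge2 \text{ and } x\ge0 .
\end{equation}
Then $\Delta_n=O(\ln n)$ almost surely. Koml\'os, Major and Tusn\'ady \cite{KMT} proved (\ref{KMT}) for i.i.d.\ variables with an exponential moment.

Strong approximation under dependence has a long history. Berkes and Philipp \cite{BP79}, Shao and Lu \cite{SL87}, Merlev\`ede and Rio \cite{MR12} and Dedecker et al.\ \cite{DDM12,DMR23} worked under mixing or projective conditions, and obtained errors that are powers of $n$. The martingale embedding used in much of this literature cannot go below $n^{1/4}$. Smaller errors have been reached with additional structure. Berkes, Liu and Wu \cite{BLW14} obtained $o(n^{1/p})$, for any $p>2$, for suitable functions of i.i.d.\ sequences. Merlev\`ede and Rio \cite{MR15} obtained $O(\ln n)$ for bounded functions of geometrically ergodic Markov chains. Cuny et al.\ \cite{CDKM} obtained powers of $\ln n$ for quickly mixing dynamical systems. See also the recent preprint \cite{Sharp26}.

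More is known about a single sum of bounded variables. Dedecker et al.\ \cite{DMPU09} proved the moderate deviation principle under projective conditions in $\mathbf L^\infty$, which hold for $\phi$-mixing sequences when
\begin{equation}\label{cond}
\sum_{k\ge1}\frac{\phi(k)}{\sqrt k}<\infty .
\end{equation}
Rio \cite{Rio96} proved the Berry--Esseen bound of order $n^{-1/2}$ when $\sum_k k\phi(k)<\infty$. Hafouta and Lepp\"anen \cite{HL26} obtained the same order for the quadratic transport distance under fast enough $\phi$-mixing. Our starting point is the work of Fan \cite{Fan19}, who made the conditions of \cite{DMPU09} quantitative. For dependence coefficients of order $k^{-\beta}$, he proved Cram\'er type moderate deviations in the range $o(n^{1/14}/\sqrt{\ln n})$ when $\beta\ge3/2$. When $\beta\ge2$, he deduced a quantile coupling of $S_n$ with a normal variable, with error of order $n^{1/3}\ln n$.

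For independent variables, quantile coupling is the first step towards (\ref{KMT}). It is therefore natural to ask whether conditional estimates in $\mathbf L^\infty$ lead all the way to (\ref{KMT}), and at what mixing rate. We show that, for bounded sequences with $\sigma>0$, condition (\ref{cond}) implies the KMT inequality, and that it is the weakest condition on the rate that does so. To our knowledge, the logarithmic error has not been established in the literature for general bounded $\phi$-mixing sequences, even with an exponential rate.

The proof has two independent parts. The first turns a conditional normal approximation of single sums into a coupling of paths. It proceeds along dyadic blocks, like the constructions of \cite{KMT} and of Chatterjee \cite{Cha12}, but it needs no local limit theorem. We start from a crude coupling and repair its drift at each scale by a perturbation that preserves the Gaussian law. As in the Lindeberg arguments of Bolthausen \cite{Bol82} and Rio \cite{Rio96}, Gaussian increments placed in the future provide smoothing. The second part shows that conditional Laplace transforms of a $\phi$-mixing sequence nearly factorize, with an error of the order of the averaged mixing coefficient. The absence of a logarithmic loss in this estimate gives the exact condition (\ref{cond}).

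Section \ref{sec2} contains the main results and Section \ref{sec3} some applications. All proofs are in Section \ref{sec4}.

\section{Main results}\label{sec2}

Unless stated otherwise, $\F_a=\sigma(X_i,\ i\le a)$. We put $\phi(0)=1$ and, for $k\ge1$,
\[
\phi(k)=\sup\big\{|\PP(A'\,|\,A)-\PP(A')|:\ A\in\F_0,\ \PP(A)>0,\ A'\in\sigma(X_i,\ i\ge k)\big\}.
\]
Under each of the mixing assumptions below, $\phi(k)$ decays at least like a negative power of $k$. Hence $\sum_j\phi(2^j)^{1/2}<\infty$, and $\sigma^2$ exists by a theorem of Ibragimov \cite{Ibr75}.

\begin{theorem}\label{th1}
Assume that $\|X_0\|_\infty<\infty$, that (\ref{cond}) holds and that $\sigma>0$. Then the sequence satisfies the KMT inequality (\ref{KMT}).
\end{theorem}

The next theorem shows that (\ref{cond}) cannot be weakened at all.

\begin{theorem}\label{th2}
Let $(a_k)_{k\ge1}$ be positive and non-increasing, with $\sum_k k^{-1/2}a_k=\infty$. There exists a centered stationary sequence of bounded random variables, with $\sigma>0$ and $\phi(k)\le a_k$ for all $k\ge1$, such that for every coupling
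\[
\Delta_n/\ln n\longrightarrow\infty\quad\text{in probability.}
\]
\end{theorem}

\begin{remark}\label{rem1}
We add three comments.
\begin{enumerate}
\item Theorem \ref{th1} requires no Markov property, no representation by independent innovations and no regularity of the law of $X_0$.
\item No bounded sequence with $\sigma>0$ admits an error of smaller order. This follows from the argument of Erd\H{o}s and R\'enyi \cite{ER70}. Let $m=\lfloor\delta\ln n\rfloor$. With probability tending to one, some increment of $\sigma B$ over an interval $[(i-1)m,im]\subseteq[0,n]$ exceeds $\sigma\sqrt{m\ln n}$. The corresponding increment of $S$ is at most $m\|X_0\|_\infty$. For small $\delta$, this gives $\PP(\Delta_n\ge c\ln n)\to1$ with $c>0$.
\item The results of \cite{DMPU09,Fan19} involve only one or two future coordinates, whereas $\phi$ involves the whole future. Conditions of the former type are treated in Section \ref{sec3.2}.
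\end{enumerate}
\end{remark}

We now turn to slower rates. Call a sequence $(\omega_n)_{n\ge1}$ \emph{admissible} if it is non-decreasing, $\omega_1\ge1$, and there are $K\ge1$ and $\gamma\in(0,1/2]$ such that
\begin{equation}\label{adm}
\omega_n\le K(n/m)^{1/2-\gamma}\,\omega_m\qquad\text{for all } m\le n .
\end{equation}
For such a sequence, put $r_n=\sum_{0\le j\le\log_2n}\omega_{2^j}$. Theorem \ref{th1} is the case $\omega_n\equiv1$ of the following result.

\begin{theorem}\label{th3}
Assume that $\|X_0\|_\infty<\infty$, that $\sum_{k=1}^nk^{-1/2}\phi(k)=O(\omega_n)$ for an admissible sequence $(\omega_n)$, and that $\sigma>0$. Then there are a coupling and a constant $C$ such that
\begin{equation}\label{gen}
\PP\big(\Delta_n\ge C(r_n+\omega_nx)\big)\le e^{-x}\qquad\text{for all } n\ge1 \text{ and } x\ge0 .
\end{equation}
\end{theorem}

\begin{corollary}\label{co1}
Assume that $\|X_0\|_\infty<\infty$, that $\phi(k)=O(k^{-\beta})$ for some $\beta>0$, and that $\sigma>0$. Then there is a coupling such that, for all $n\ge2$,
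\[
\E\Delta_n\le C\times\begin{cases}\ln n,&\text{if }\beta>1/2,\\ (\ln n)^2,&\text{if }\beta=1/2,\\ n^{1/2-\beta},&\text{if }\beta<1/2.\end{cases}
\]
For each $\beta>0$, there is a sequence satisfying these assumptions for which the reverse inequality holds, with another positive constant, for every coupling and all large $n$.
\end{corollary}

For $\beta<1/2$, optimality is claimed for the mean error only, and not for the almost sure rate.

The upper bounds are deduced from the next theorem, which assumes neither stationarity nor mixing. An integer is called \emph{dyadic} if it equals $2^j$ for some $j\ge0$, and $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{th4}
Let $(X_i)_{i\ge1}$ be adapted to a filtration $(\F_i)_{i\ge0}$. Let $\sigma>0$ and let $(\omega_n)$ be admissible. Assume that, for some constant $K$, we have $|X_i|\le K$ for all $i$ and the following two conditions hold almost surely for all $a\ge0$.
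\begin{description}
\item[(A1)] For all $m\ge1$, \ $\PP\big(|S_{a+m}-S_a|>K\sqrt m\,\big|\,\F_a\big)\le1/4$.
\item[(A2)] For all dyadic $m$ and all real $x$,
\[
\Big|\E\Big[\Phi\Big(x-\frac{S_{a+m}-S_a}{\sigma\sqrt m}\Big)\,\Big|\,\F_a\Big]-\Phi\Big(\frac x{\sqrt2}\Big)\Big|\le\frac{K\omega_m}{\sqrt m}.
\]
\end{description}
Then there are a coupling and a constant $C$ for which (\ref{gen}) holds.
\end{theorem}

\begin{remark}\label{rem2}
Condition (A2) is a Berry--Esseen bound for the normalized sum plus an independent standard normal variable. It can be checked in two ways.
\begin{enumerate}
\item Suppose that the $X_i$ are uniformly bounded and that, for all $a$, $m$ and $x$,
\[
\big\|\PP(S_{a+m}-S_a\le x\sigma\sqrt m\,|\,\F_a)-\Phi(x)\big\|_\infty\le C/\sqrt m .
\]
Then (A2) follows by convolution, with $\omega_m\equiv1$. Condition (A1) follows from the same bound for large $m$, and from boundedness for small $m$. Thus a uniform conditional Berry--Esseen bound implies the KMT inequality.
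\item By Fourier inversion, (A2) also follows if, for all $a$, all dyadic $m$ and all real $t$,
\begin{equation}\label{cf}
\big\|\E[e^{it(S_{a+m}-S_a)}\,|\,\F_a]-e^{-m\sigma^2t^2/2}\big\|_\infty\le C\omega_m|t|(1+mt^2).
\end{equation}
Indeed, the left side of (A2) is then at most $C\omega_m\int(1+mt^2)e^{-m\sigma^2t^2/2}\,dt$.
\end{enumerate}
\end{remark}

\section{Applications}\label{sec3}

\subsection{Cram\'er type moderate deviations for the maximum}

Because the tail in (\ref{KMT}) is exponential, relative errors can be transferred from the Brownian motion to the partial sums.

\begin{proposition}\label{pr1}
Assume (\ref{KMT}), with $\sigma>0$. There are constants $\alpha,C>0$ such that, for all large $n$ and all $0\le x\le\alpha\sqrt n$,
\[
\bigg|\ln\frac{\PP(\max_{0\le k\le n}S_k\ge x\sigma\sqrt n)}{2(1-\Phi(x))}\bigg|+\bigg|\ln\frac{\PP(S_n\ge x\sigma\sqrt n)}{1-\Phi(x)}\bigg|\le C\,\frac{x^3+(1+x)\ln n}{\sqrt n}.
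\]
In particular, both ratios tend to $1$ uniformly for $0\le x=o(n^{1/6})$.
\end{proposition}

For bounded $x$, this bound exceeds that of Rio \cite{Rio96} by a factor $\ln n$. For functions of i.i.d.\ sequences, Cram\'er type theorems for $S_n$ without this factor were proved by Jirak \cite{Jir26b}.

\subsection{Projective conditions}\label{sec3.2}

In this subsection, as in \cite{Fan19}, the sequence is adapted to an arbitrary stationary filtration $(\F_i)_{i\in\mathbf Z}$.

\begin{proposition}\label{pr2}
Assume that $\|X_0\|_\infty<\infty$, that $\E S_n^2/n\to\sigma^2>0$, and that
\begin{equation}\label{proj}
\sup_n\big\|\E[S_n|\F_0]\big\|_\infty<\infty,\qquad \sup_n\big\|\E[S_n^2|\F_0]-\E S_n^2\big\|_\infty<\infty .
\end{equation}
Then the KMT inequality holds.
\end{proposition}

These are the assumptions under which \cite[Remark 1]{Fan19} gives the range $o(n^{1/14}/\sqrt{\ln n})$. Put
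\[
\eta_{1,n}=\sup_{k\ge n}\|\E[X_k|\F_0]\|_\infty,\qquad \eta_{2,n}=\sup_{k,l\ge n}\|\E[X_kX_l|\F_0]-\E X_kX_l\|_\infty .
\]
Then (\ref{proj}) holds if $\sum_nn(\eta_{1,n}+\eta_{2,n})<\infty$. To see this, bound $\|\E[X_kX_l|\F_0]-\E X_kX_l\|_\infty$ by $\eta_{2,k}$ when $k\le l\le2k$, and by $2\|X_0\|_\infty\eta_{1,l-k}$ when $l>2k$.

\subsection{Contracting Markov chains}

Let $(Y_i)$ be a stationary Markov chain on a compact metric space. Suppose that its kernel $P$ satisfies $\mathrm{Lip}(P^nf)\le C\rho^n\,\mathrm{Lip}(f)$ for some $\rho<1$ and all Lipschitz $f$. Let $X_i=f(Y_i)$, with $f$ Lipschitz and centered. The functions $fP^lf$, $l\ge0$, have bounded Lipschitz constants, so $\eta_{1,n}+\eta_{2,n}=O(\rho^n)$. By Proposition \ref{pr2}, the KMT inequality holds if $\sigma>0$. The chain need not be irreducible.

\section{Proofs of Theorems and Corollaries}\label{sec4}

The letters $C$ and $c$ denote positive constants that may change from line to line. The letters $L$ and $\ell$ always denote dyadic integers. The Euclidean norm is written $|\cdot|$.

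\subsection{Preliminary lemmas}

The first lemma is a standard estimate of John--Nirenberg type.

\begin{lemma}\label{leJN}
Assume $|X_i|\le K$ and (A1). There is $c_1>0$ such that, for all $a$ and $m$,
\[
\E\big[\exp\{c_1|S_{a+m}-S_a|/\sqrt m\}\,\big|\,\F_a\big]\le2 .
\]
If $c_1$ is replaced by any $A>0$, the left side is bounded by a constant depending only on $A$ and $K$.
\end{lemma}

\begin{proof}
Let $a\le b<a+m$, and let $\tau$ be the first $k>b$ with $|S_k-S_b|>2K\sqrt m$. Applying (A1) at time $\tau$ and at time $b$, we get
\[
\tfrac34\,\PP(\tau\le a+m\,|\,\F_b)\le\PP(|S_{a+m}-S_b|>K\sqrt m\,|\,\F_b)\le\tfrac14 .
\]
The overshoot at $\tau$ is at most $K$. Restarting at successive such times gives
$\PP(|S_{a+m}-S_a|>3jK\sqrt m\,|\,\F_a)\le3^{-j}$ for $j\ge1$, which proves the first claim. For the second, let $k=\lceil2A^2/c_1^2\rceil$. If $m\ge k$, split the sum into $k$ blocks of length at most $2m/k$ and condition successively. This gives the bound $2^k$. If $m<k$, use boundedness.
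\end{proof}

We use two classical facts. Write $A^r$ for the closed $r$-neighborhood of a closed set $A$. The Gaussian isoperimetric inequality \cite{Bor75,ST78} states that the standard Gaussian measure $\nu$ on a Euclidean space satisfies $\nu(A^r)\ge\Phi(\Phi^{-1}(\nu(A))+r)$. Strassen's theorem \cite{Str65} states that if $\mu(A)\le\nu(A^r)$ for all closed $A$, then $\mu$ and $\nu$ can be coupled at distance at most $r$ almost surely.

\begin{lemma}\label{leiso}
Let $\mu$ be a probability measure with density $f$ with respect to $\nu$, where $|f-1|\le\delta\le1/2$. Then $\mu$ and $\nu$ can be coupled at distance at most $3\delta$ almost surely.
\end{lemma}

\begin{proof}
Let $p=\nu(A)$ and $p_*=\min(p,1-p)$. Then $\mu(A)\le p+\delta p_*$, and we may assume $p_*>0$. For $p\le s\le p+\delta p_*$,
\[
\Phi'(\Phi^{-1}(s))\ge\sqrt{2/\pi}\,\min(s,1-s)\ge p_*/3 .
\]
Hence $\Phi^{-1}(p+\delta p_*)\le\Phi^{-1}(p)+3\delta$, and so $\mu(A)\le\nu(A^{3\delta})$.
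\end{proof}

The next lemma is the basic step of the construction. It makes a Gaussian vector absorb a small discrepancy $D$ into its sum, provided that adding $D$ hardly changes the law of that sum.

\begin{lemma}\label{lecor}
Let $R,M\ge1$. There are $\alpha_0,C_1>0$, depending only on $R$ and $M$, with the following property. Let $v$ be a standard Gaussian vector in $\mathbf R^{4m}$ and let $D$ be a square integrable random variable. Assume that the last $m$ coordinates of $v$ are independent of $(D,v_1,\dots,v_{3m})$. For $0<\alpha\le\alpha_0$, put
\[
Y=\frac1{\sqrt{4m}}\sum_{i\le4m}v_i,\qquad Z=\frac1{\sqrt{4m}}\sum_{i\le3m}v_i,\qquad \bar D=\max\{-\alpha,\min(D,\alpha)\}\,\one_{\{|Z|\le M\}},
\]
and $\delta=\sup_y|\PP(Y+D\le y)-\Phi(y)|$. Then there is a standard Gaussian vector $\tilde v$, which is a function of $(v,D)$ and of an independent uniform variable, such that $|\tilde v-v|\le C_1\alpha$ and $\tilde Y=(4m)^{-1/2}\sum_i\tilde v_i$ satisfies
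\begin{equation}\label{corr}
|Y+D-\tilde Y|\le\big(|D|-\alpha\one_{\{|Y|\le R,\,|Z|\le M\}}\big)_++\frac{\delta+\E|D-\bar D|+2\E D^2}{\Phi'(R+1)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi(y)=\min\{1,(R+1-|y|)_+\}$ and $T(y)=y+\bar D\chi(y)$. For $\alpha\le1/2$, the map $T$ is an increasing bi-Lipschitz bijection, equal to the identity outside $(-R-1,R+1)$. Put $Y'=T(Y)$. Obtain $v'$ from $v$ by adding $2(Y'-Y)/\sqrt m$ to each of the last $m$ coordinates. Then $|v'-v|\le2\alpha$, and the normalized sum of $v'$ is $Y'$.

Given $(D,v_1,\dots,v_{3m})$, the variable $Y$ has distribution function $G(y)=\Phi(2(y-Z))$. The density of $Y'$ with respect to this law is
\[
\frac{G'(T^{-1}(y))\,(T^{-1})'(y)}{G'(y)} .
\]
It equals $1$ if $|Z|>M$ or $|y|>R+1$, and it is $1+O(\alpha)$ otherwise. Here and below, the implied constants depend only on $R$ and $M$. The component of the last block orthogonal to the constants is independent of these variables and has not been changed. Averaging over $D$, we see that $v'$ has density $1+O(\alpha)$ with respect to the standard Gaussian law.

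Write $v'=Y'e+v^\perp$, where $e=(4m)^{-1/2}(1,\dots,1)$. Given $Y'$, the vector $v^\perp$ has density $1+O(\alpha)$ with respect to the standard Gaussian law on $e^\perp$. If $\alpha_0$ is small, Lemma \ref{leiso} applies conditionally on $Y'$. It gives a standard Gaussian vector $\tilde v^\perp$ in $e^\perp$, independent of $Y'$, with $|\tilde v^\perp-v^\perp|=O(\alpha)$. Let $F$ be the distribution function of $Y'$, which is continuous, and put
\[
\tilde Y=\Phi^{-1}(F(Y')),\qquad \tilde v=\tilde Ye+\tilde v^\perp .
\]
Then $\tilde v$ is standard Gaussian. Since $\Phi(y-\alpha)\le F(y)\le\Phi(y+\alpha)$, we have $|\tilde Y-Y'|\le\alpha$. Hence $|\tilde v-v|=O(\alpha)$.

It remains to prove (\ref{corr}). We have $Y+D-\tilde Y=(D-\bar D\chi(Y))+(Y'-\tilde Y)$, and the first bracket is bounded by the first term of (\ref{corr}). Since $F=\Phi$ outside $(-R-1,R+1)$,
\[
|Y'-\tilde Y|\le\sup_y|F(y)-\Phi(y)|\big/\Phi'(R+1).
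\]
Now $|G'|\le1$, $|G''|\le1$, $|T^{-1}(y)-y|\le|\bar D|$ and $|T^{-1}(y)-y+\bar D\chi(y)|\le\bar D^2$. Moreover $\Phi(y)=\E G(y)$, $F(y)=\E G(T^{-1}(y))$ and $\PP(Y+D\le y)=\E G(y-D)$. Taylor's formula gives
\begin{align*}
\big|F(y)-\Phi(y)+\chi(y)\,\E[\bar DG'(y)]\big|&\le\tfrac32\E D^2,\\
\big|\PP(Y+D\le y)-\Phi(y)+\E[DG'(y)]\big|&\le\tfrac12\E D^2 .
\end{align*}
Therefore $\sup|F-\Phi|\le\delta+\E|D-\bar D|+2\E D^2$.
\end{proof}

Lemmas \ref{leiso} and \ref{lecor} may be applied conditionally on a random vector. Indeed, the coupling in Lemma \ref{leiso} is an optimal plan for the continuous cost $\min\{1,(|x-y|-3\delta)_+\}$, so it can be chosen measurably in $\mu$; see \cite[Corollary 5.22]{Vil09}.

\subsection{Proof of Theorem \ref{th4}}

Conditions (A1) and (A2) pass to the natural filtration, so we take $\F_a=\sigma(X_1,\dots,X_a)$. We enlarge the probability space with independent variables when needed. The constants $R,\kappa,M,K_1,\varepsilon,m_0$ below are chosen in this order. For a vector $v$ and an interval $P$ of integers, write $v(P)=\sum_{i\in P}v_i$.

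\medskip\noindent\emph{Step 1. A first coupling.}
For a dyadic $m_0$, put
\[
\xi_i=\frac{S_{im_0}-S_{(i-1)m_0}}{\sigma\sqrt{m_0}},\qquad Q_L=\max\Big\{\varepsilon,\ \frac{K_1\omega_{m_0L}}{\sqrt{m_0}}\Big\}.
\]
As in \cite{MR12}, let $g_i$ be the standard normal variable obtained from $\xi_i$ by the conditional quantile transform given $\F_{(i-1)m_0}$, with independent randomization at the atoms. Put $\HH_i=\F_{im_0}\vee\sigma(g_1,\dots,g_i)$. Then $g_i$ is independent of $\HH_{i-1}$. The conditional law of the future of $X$ given $\HH_i$ is the same as given $\F_{im_0}$.

For any $\varepsilon$ and $K_1$, we can take $m_0$ so large that
\begin{equation}\label{leaf}
Q_1=\varepsilon,\qquad Q_L\le\varepsilon L^{1/2-\gamma},\qquad \E\big[e^{|\xi_i-g_i|/\varepsilon}\,\big|\,\HH_{i-1}\big]\le2 .
\end{equation}
The first two relations follow from (\ref{adm}). For the third, consider any sequence of conditional laws of the $\xi_i$, with $m_0\to\infty$. By Lemma \ref{leJN}, their exponential moments of each order are bounded. By (A2), their convolutions with $N(0,1)$ converge to $N(0,2)$, so the laws themselves converge to $N(0,1)$. The quantile functions then converge almost everywhere. By uniform integrability, the expectation in (\ref{leaf}) tends to $1$.

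Fix a dyadic horizon $N\ge2$. For $N<i\le2N$, redefine $\xi_i=g_i$ to be new independent standard normal variables, and put $\HH_i=\HH_N\vee\sigma(g_{N+1},\dots,g_i)$. By Lemma \ref{leJN}, there is $c_2>0$, independent of $m_0$ and $N$, such that
\begin{equation}\label{expP}
\E\big[\exp\{c_2|\xi(P)|/\sqrt{|P|}\}\,\big|\,\HH_a\big]\le4\qquad\text{for all } P=(a,b]\subseteq(0,2N].
\end{equation}

\medskip\noindent\emph{Step 2. A recursion on the dyadic tree.}
A \emph{node} is an interval $I=(a,a+L]\subseteq(0,N]$ such that $L$ divides $a$. If $L=1$, it is a \emph{leaf}, and we put $I^*=I$. If $L\ge2$, it has two halves $I'$ and $I''$, called its children, and we put $I^*=(a,a+2L]$.

We define variables $h_I$ by induction on the length. They will bound the discrepancies in the construction. For a leaf $I=\{i\}$, put $h_I=|\xi_i-g_i|/\varepsilon$. A node $I=(a,a+L]$ with $L\ge2$ is called \emph{bad} if one of the following holds, and \emph{good} otherwise:
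\begin{description}
\item[(B1)] $|\xi((a,t])|>(R-1)\sqrt{2L}$ for $t=a+3L/2$ or for $t=a+2L$;
\item[(B2)] $h_J>\kappa L^{\gamma/2}$ for some node $J\subseteq I^*$ with $|J|<L$.
\end{description}
We then put
\begin{equation}\label{rec}
h_I=\big(h_{I'}+h_{I''}-8\cdot\one_{\{I\text{ is good}\}}\big)_++1 .
\end{equation}

\begin{lemma}\label{letree}
There are $R\ge2$ and $\kappa$, depending only on $c_2$ and $\gamma$, such that for all $a$ and all disjoint nodes $J_1,\dots,J_k\subseteq(a,N]$,
\begin{equation}\label{tree}
\E\Big[\exp\Big\{\frac12\sum_{i=1}^kh_{J_i}\Big\}\,\Big|\,\HH_a\Big]\le10^k .
\end{equation}
\end{lemma}

\begin{proof}
All nodes in this proof lie in $(a,N]$, and all probabilities are conditional on $\HH_a$. We argue by induction on the largest length. For leaves, (\ref{tree}) follows from (\ref{leaf}). Assume (\ref{tree}) for lengths less than $L$. Let $\mathcal B$ be a set of $b\ge1$ nodes with lengths in $[2,L]$, and put $\eta=e^{-20}$.

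Suppose that all nodes of $\mathcal B$ satisfy (B1). The at most $3b$ endpoints occurring in (B1) delimit fewer than $3b$ consecutive intervals $P$. A given $P$ lies in at most two intervals $I^*$ of each length, so
\[
\sum_{I\in\mathcal B:\ P\subseteq I^*}|I^*|^{-1/2}\le7|P|^{-1/2}.
\]
Hence $\sum_P|\xi(P)|/\sqrt{|P|}\ge(R-1)b/7$. By (\ref{expP}), this event has probability at most $(4^3e^{-c_2(R-1)/7})^b$. We choose $R$ so that this is at most $\eta^b$.

Suppose next that all nodes of $\mathcal B$ satisfy (B2). For some $j\ge1$, at least $b/(2j^2)$ nodes of $\mathcal B$ have length $2^j$. Among them, we can fix at least $b/(4j^2)$ whose intervals $I^*$ are disjoint. Each of these intervals contains at most $4\cdot2^j$ nodes $J$. Choose $\kappa$ so that
\[
40\cdot2^j\exp\{-\kappa2^{j\gamma/2}/2\}\le\eta^{4j^2}\qquad\text{for all } j\ge1 .
\]
A union bound over the choice of one $J$ in each interval, together with the induction hypothesis, shows that this event also has probability at most $\eta^b$.

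If all nodes of $\mathcal B$ are bad, then at least half of them satisfy the same one of the two conditions. This has probability at most $2^b\eta^{b/2}$. Let $n(\mathcal B)$ be the number of bad nodes in $\mathcal B$. Expanding $\prod_{I\in\mathcal B}(1+e^8\one_{\{I\text{ is bad}\}})$, we obtain
\begin{equation}\label{peierls}
\E e^{8n(\mathcal B)}\le(1+2e^8\sqrt\eta)^b\le2^b .
\end{equation}

Now let $J_1,\dots,J_k$ have lengths at most $L$. Expand each $h_{J_i}$ by (\ref{rec}), stopping at leaves and at nodes where the positive part vanishes. Let $\mathcal S$ be the set of expanded nodes and let $s=|\mathcal S|$. There are $k+s$ terminal nodes, and $h=1$ at those that are not leaves. If $\mathcal T$ is the set of terminal leaves, then
\[
\sum_{i=1}^kh_{J_i}\le k-6s+8n(\mathcal S)+\sum_{J\in\mathcal T}h_J .
\]
The set $\mathcal S$ determines $\mathcal T$. It is itself determined by $k+2s$ binary decisions, so it has at most $2^{k+2s}$ possible values for a given $s$. We sum over these values, and use the Cauchy--Schwarz inequality with (\ref{peierls}) and (\ref{leaf}). The left side of (\ref{tree}) is then at most
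\[
\sum_{s\ge0}2^{k+2s}e^{k/2-3s}\,2^{s/2}\,2^{(k+s)/2}=\frac{(8e)^{k/2}}{1-8e^{-3}}\le10^k .\qedhere
\]
\end{proof}

\noindent\emph{Step 3. The construction.}
Start from $v=(\xi_i)_{i\le2N}$. Visit the nodes by decreasing left endpoint and, for a given left endpoint, by increasing length. The nodes contained in a node $I$ are thus visited consecutively, and $I$ is the last of them. At the visit of $I$, we add to $v$ a vector $u_I$ supported on $I^*$. We put
\[
d_I=-\sum_{J\subseteq I}u_J(J^*).
\]
With $C_*=C_1M$, we shall ensure the following after the visit of $I=(a,a+L]$.
\begin{enumerate}
\item[(a)] The vector $(v_i)_{a<i\le2N}$ is standard Gaussian and independent of $\HH_a$.
\item[(b)] We have $|d_I|\le Q_Lh_I$ and, if $L\ge2$, also $|u_I|\le C_*Q_L/\sqrt L$.
\item[(c)] If $L\ge2$, then $u_I$ is a function of the variables generating $\HH_a$, of $d_{I'}+d_{I''}$, of the restriction of $v$ to $I^*$ just before the visit, and of a new independent uniform variable.
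\end{enumerate}
Initially, (a) holds with $a=N$. At the leaf $\{a+1\}$, we replace $v_{a+1}=\xi_{a+1}$ by $g_{a+1}$. Then (a) holds because $g_{a+1}$ is $\HH_{a+1}$-measurable and independent of $\HH_a$. Property (b) holds by the definition of $h$.

Before treating the other nodes, we record a consequence of (b). Consider a stage at which all visited nodes lie in $(a,N]$, and let $t>a$. Let $\mathcal M_t$ be the family of maximal visited nodes $J$ with $J^*\subseteq(a,t]$. Say that $J$ \emph{straddles} $t$ if $J^*$ contains both $t$ and $t+1$. At most two nodes of each length do so. The difference $v((a,t])-\xi((a,t])$ equals $-\sum_{J\in\mathcal M_t}d_J$ plus the contributions $u_J((a,t])$ of the visited nodes that straddle $t$. By (b) and the Cauchy--Schwarz inequality,
\begin{equation}\label{path}
|v((a,t])-\xi((a,t])|\le\sum_{J\in\mathcal M_t}Q_{|J|}h_J+2C_*\sum_\ell Q_\ell\sqrt{\min\{2,(t-a)/\ell\}} .
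\end{equation}

Now let $I=(a,a+L]$, with $L\ge2$, be the next node to be visited. Put
\[
Y=\frac{v(I^*)}{\sqrt{2L}},\qquad Z=\frac{v((a,a+3L/2])}{\sqrt{2L}},\qquad D=\frac{d_{I'}+d_{I''}}{\sqrt{2L}},\qquad \rho=\frac{Q_L}{\sqrt{2L}}\le\varepsilon .
\]
We check the assumptions of Lemma \ref{lecor} for the restriction of $v$ to $I^*$, conditionally on $\HH_a$. This restriction is standard Gaussian by (a) for the left child.

Let $w$ be the value of $v$ just before the first node contained in $I$ was visited. Then $w=\xi$ on $I$, and $(w_i)_{i>a+L}$ is standard Gaussian and independent of $\HH_{a+L}$. Every node $J\subsetneq I$ satisfies $J^*\subseteq(a,a+3L/2]$. By (c), everything produced at these nodes is a function of the variables generating $\HH_{a+L}$, of $(w_i)_{a+L<i\le a+3L/2}$ and of new uniform variables. Hence the coordinates $v_i=w_i$ with $i>a+3L/2$ are independent of $\HH_a$, $D$ and $(v_i)_{a<i\le a+3L/2}$ taken together.

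Moreover,
\[
Y+D=\frac{\xi(I)+w((a+L,a+2L])}{\sqrt{2L}} .
\]
So (A2) and the definition of $Q_L$ show that the quantity $\delta$ of Lemma \ref{lecor} is at most $\sqrt2K\rho/K_1$.

Put $H=h_{I'}+h_{I''}$. By (b) for the children, $|D|\le\rho H$. By Lemma \ref{letree}, $\E[H^2|\HH_a]$ is bounded by an absolute constant. With $\alpha=M\rho$, we get
\[
\E\big[|D-\bar D|\,\big|\,\HH_a\big]\le\frac\rho M\,\E\big[H^2+H|Z|\,\big|\,\HH_a\big]\le\frac{C\rho}M,\qquad \E[D^2|\HH_a]\le C\varepsilon\rho,
\]
with $C$ absolute. Choose $M\ge\max(R,8)$ and $K_1$ large, and then $\varepsilon\le\alpha_0/M$ small, so that the last term of (\ref{corr}) is at most $\rho$. Let $u_I=\tilde v-v$ on $I^*$, with $\tilde v$ given by Lemma \ref{lecor}.

Property (c) and the bound on $u_I$ in (b) are then clear. Property (a) holds because $\tilde v$ is standard Gaussian given $\HH_a$, and because the coordinates beyond $a+2L$ are independent of all variables used to build it. Since $d_I=\sqrt{2L}\,(Y+D-\tilde Y)$, inequality (\ref{corr}) gives
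\[
|d_I|\le Q_L\Big(\big(H-M\one_{\{|Y|\le R,\,|Z|\le M\}}\big)_++1\Big).
\]

To obtain (b), it remains to show that $|Y|\le R$ and $|Z|\le R$ when $I$ is good. Use (\ref{path}) just before the visit of $I$, with $t=a+3L/2$ or $t=a+2L$. The nodes of $\mathcal M_t$ lie in $I^*$ and have length at most $L/2$. There are at most four of each length: this is clear for the length $L/2$, and the parent of a shorter one straddles $t$. If $I$ is good, (\ref{leaf}) shows that the right side of (\ref{path}) is at most
\[
4\kappa\varepsilon L^{(1-\gamma)/2}\log_2L+2C_*\varepsilon\sqrt{2L}\sum_\ell\ell^{-\gamma}.
\]
For $\varepsilon$ small, this is at most $\sqrt{2L}$ for every $L$. Since (B1) fails, we get $|Y|,|Z|\le R$. The induction is complete.

\medskip\noindent\emph{Step 4. The error of the coupling.}
After the last visit, $v$ is standard Gaussian. From now on, constants may depend on $m_0$, so that $Q_\ell\le C\omega_\ell$. Let $n\le N$, and apply (\ref{path}) with $a=0$ and $t\le n$. By (\ref{adm}), its last sum is at most $Cr_n$. Each node of $\mathcal M_t$ has a parent that straddles $t$, so $\mathcal M_t$ contains at most four nodes of each length.

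For $\ell\le n$, let $\nu_\ell$ be the number of dyadic integers in $[\ell,n]$, and put
\[
G_\ell=\max_{t\le n}\sum_{J\in\mathcal M_t,\ |J|\ge\ell}h_J .
\]
The family in this sum depends only on $\lfloor t/\ell\rfloor$, which takes at most $2^{\nu_\ell}$ values. It consists of at most $4\nu_\ell$ disjoint nodes. By Lemma \ref{letree},
\[
\E e^{G_\ell/2}\le(2\cdot10^4)^{\nu_\ell}\le e^{10\nu_\ell}.
\]
Put $p_\ell=\omega_\ell-\omega_{\ell/2}\ge0$, with $\omega_{1/2}=0$. Summation by parts gives
\[
\sum_{J\in\mathcal M_t}\omega_{|J|}h_J\le\sum_{\ell\le n}p_\ell G_\ell,\qquad \sum_{\ell\le n}p_\ell\le\omega_n,\qquad \sum_{\ell\le n}p_\ell\nu_\ell=r_n .
\]
By H\"older's inequality, it follows that
\begin{equation}\label{mom}
\E\exp\Big\{\frac c{\omega_n}\max_{t\le n}|v((0,t])-\xi((0,t])|\Big\}\le\exp\Big\{\frac{Cr_n}{\omega_n}\Big\}\qquad\text{for all } n\le N,
\end{equation}
with constants independent of $N$.

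Complete $v$ to an infinite i.i.d.\ sequence. The joint laws of $(X,v)$ obtained for different $N$ have the same marginals, so they are tight. By lower semicontinuity, any weak limit satisfies (\ref{mom}) for all $n$.

In this limit, put $B_{tm_0}=\sqrt{m_0}\,v((0,t])$ and interpolate by independent Brownian bridges. On a block of length $m_0$, the oscillation of $S$ is bounded. The largest oscillation $O_n$ of $B$ on the first $n$ blocks satisfies $\E e^{O_n}\le Cn\le e^{Cr_n}$, hence $\E e^{O_n/\omega_n}\le e^{Cr_n/\omega_n}$. Together with (\ref{mom}), this gives $\E e^{c\Delta_n/\omega_n}\le e^{Cr_n/\omega_n}$. Markov's inequality yields (\ref{gen}). \qed

\subsection{Proof of Theorems \ref{th1} and \ref{th3}}\label{sec4.3}

It suffices to prove Theorem \ref{th3}, and for this we verify (A1) and (\ref{cf}). Choose $p$ with $\phi(p)\le1/8$. For $m>p$ and $K$ large, Chebyshev's inequality gives
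\[
\PP(|S_m|>K\sqrt m\,|\,\F_0)\le\tfrac18+\PP\big(|S_m-S_p|>K\sqrt m-p\|X_0\|_\infty\big)\le\tfrac14 .
\]
For $m\le p$, boundedness suffices. So (A1) holds and Lemma \ref{leJN} applies.

For complex $z$, put $F_m(z)=\E[e^{zS_m}|\F_0]$ and $f_m(z)=\E e^{zS_m}$. We use regular conditional laws, so that $F_m$ is an entire function almost surely. By Lemma \ref{leJN}, for $c_0>0$ small enough,
\begin{equation}\label{basic}
|f_m(z)-1|\le\tfrac12\quad\text{and}\quad\E\big[|e^{zS_m}|\,\big|\,\F_0\big]\le2\qquad\text{for } |z|\le8c_0/\sqrt m .
\end{equation}
Define
\[
q_L=\frac{f_{2L}}{f_L},\qquad \mathcal R_L=F_{2L}-q_LF_L,\qquad \bar\phi(L)=\frac1L\sum_{k=0}^{L-1}\phi(k).
\]
Then $\phi(L)\le\bar\phi(L)\le2\bar\phi(2L)$. Interchanging the sums gives
\begin{equation}\label{sumphi}
\sum_{\ell\le L}\sqrt\ell\,\bar\phi(\ell)\le C\omega_L .
\end{equation}
If $\mathcal R_L^{(k)}$ denotes $\mathcal R_L$ shifted by $k$ time steps, then for $j\ge0$,
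\begin{equation}\label{shift}
F_{(j+2)L}-q_LF_{(j+1)L}=\E\big[e^{zS_{jL}}\,\mathcal R_L^{(jL)}\,\big|\,\F_0\big].
\end{equation}

The next lemma takes the place of a spectral gap. We prove it first for imaginary $z$, where the exponentials are bounded, and then extend it by complex interpolation. In another setting, Jirak \cite{Jir26b} uses the three-lines theorem to pass from characteristic functions to tilted measures.

\begin{lemma}\label{lefac}
If $c_0$ is small enough, then $\|\mathcal R_L(z)\|_\infty\le C\bar\phi(L)$ for all $L$ and all $|z|\le c_0/\sqrt L$.
\end{lemma}

\begin{proof}
Let $\psi(L)$ be the supremum of $\|\E[e^{itS_L}(V-q)|\F_0]\|_\infty$ over all real $t$ with $|t|\le4c_0/\sqrt L$ and all $\sigma(X_i,\ i>L)$-measurable $V$ with $|V|\le1$, where
\[
q=\E[e^{itS_L}V]/f_L(it).
\]
We have $|q|\le2$ and $\psi(L)\le3$. If the norm is at most $\delta$ with some other constant $q'$ in place of $q$, then taking expectations gives $|q-q'|\le2\delta$. The norm with $q$ is then at most $3\delta$.

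Let $t$ and $V$ be as in the definition of $\psi(4L)$. Choose $q'$ so that $W=e^{it(S_{4L}-S_{3L})}(V-q')$ is centered. Then $|W|\le3$, and
\[
\|\E[W|\F_{2L}]\|_\infty\le6\phi(L),\qquad \|\E[W|\F_{3L}]\|_\infty\le\psi(L).
\]
We write
\[
e^{itS_{4L}}(V-q')=e^{itS_{2L}}W+e^{itS_{2L}}\big(e^{it(S_{3L}-S_{2L})}-1\big)W .
\]
Condition the first term on $\F_{2L}$ and the second on $\F_{3L}$. By Lemma \ref{leJN}, the conditional expectation of the left side given $\F_0$ has modulus at most $6\phi(L)+C|t|\sqrt L\,\psi(L)$, where $C$ does not depend on $c_0$. For $c_0$ small, we obtain $\psi(4L)\le18\phi(L)+\psi(L)/8$. Therefore
\[
\frac{\psi(4L)}{\bar\phi(4L)}\le72+\frac12\,\frac{\psi(L)}{\bar\phi(L)},
\]
and $\psi(L)\le C\bar\phi(L)$ for all $L$. The choice $V=e^{it(S_{2L}-S_L)}$ gives
\begin{equation}\label{imag}
\|\mathcal R_L(it)\|_\infty\le C\bar\phi(L)\qquad\text{for } |t|\le4c_0/\sqrt L .
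\end{equation}

Now put $\Psi(L)=\sup_{|z|\le c_0/\sqrt L}\|\mathcal R_L(z)\|_\infty$, which is finite by (\ref{basic}). Let $L\ge16$, $\ell=L/16$ and $|z|\le4c_0/\sqrt L=c_0/\sqrt\ell$. Applying (\ref{shift}) at scale $\ell$ for $15\le j\le30$, we get
\[
\|F_{2L}-q_\ell^{16}F_L\|_\infty\le C\Psi(\ell).
\]
Taking expectations gives $|q_L-q_\ell^{16}|\le C\Psi(\ell)$. Hence $\|\mathcal R_L(z)\|_\infty\le C\Psi(\ell)$ on the disc of radius $4c_0/\sqrt L$.

The imaginary axis cuts this disc into two half-discs. From a point with $|z|\le c_0/\sqrt L$, the harmonic measure of the diameter is at least $1-\frac4\pi\arctan\frac14>\frac12$. The two-constants theorem and (\ref{imag}) give
\[
\Psi(L)^2\le C\bar\phi(L)\big(\Psi(L/16)+\bar\phi(L)\big).
\]
So $y_L=\Psi(L)/\bar\phi(L)$ satisfies $y_L^2\le C(y_{L/16}+1)$, and is therefore bounded.
\end{proof}

\begin{lemma}\label{lecum}
We have $|\E S_L^2-L\sigma^2|\le C\sqrt L\,\omega_L$. Moreover, for $|z|\le c_0/\sqrt L$,
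\[
\|F_L(z)-f_L(z)\|_\infty\le C\omega_L|z|,\qquad \Big|\ln f_L(z)-\frac{z^2}2\E S_L^2\Big|\le CL\omega_L|z|^3 .
\]
\end{lemma}

\begin{proof}
The function $F_{2\ell}/f_{2\ell}-F_\ell/f_\ell=\mathcal R_\ell/f_{2\ell}$ vanishes at $0$. By Lemma \ref{lefac} and the Schwarz lemma, its modulus is at most $C\sqrt\ell\,\bar\phi(\ell)|z|$. Also $F_1/f_1=1+O(|z|)$. Summing over $\ell<L$ and using (\ref{sumphi}) proves the bound on $F_L-f_L$.

Put $\lambda_\ell=(\ln f_{2\ell}-\ln f_\ell)/\ell$, with principal logarithms, and $s_\ell=\lambda_\ell''(0)$. Taking expectations in (\ref{shift}) for $j=1,2$ gives $f_{4\ell}=q_\ell^2f_{2\ell}+O(\bar\phi(\ell))$. Hence
\[
|\lambda_{2\ell}(z)-\lambda_\ell(z)|\le C\bar\phi(\ell)/\ell\qquad\text{for } |z|\le c_0/\sqrt\ell .
\]
Both functions vanish to second order at $0$. By Cauchy's estimates, $|s_{2\ell}-s_\ell|\le C\bar\phi(\ell)$ and
\[
\big|\lambda_{2\ell}(z)-\lambda_\ell(z)-(s_{2\ell}-s_\ell)z^2/2\big|\le C\sqrt\ell\,\bar\phi(\ell)|z|^3 .
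\]
Summing, and using (\ref{sumphi}) and (\ref{adm}), we see that $s_\ell$ has a limit $s$ and that
\[
|s_\ell-s|\le C\omega_\ell/\sqrt\ell,\qquad |\lambda_\ell(z)-s_\ell z^2/2|\le C\omega_\ell|z|^3 .
\]
Finally, $\ln f_L=\ln f_1+\sum_{\ell<L}\ell\lambda_\ell$ and $\E S_L^2=\E X_0^2+\sum_{\ell<L}\ell s_\ell$. These identities give $s=\sigma^2$ and the two remaining bounds.
\end{proof}

By Lemma \ref{lecum}, $\|F_L(it)-e^{-L\sigma^2t^2/2}\|_\infty\le C\omega_L|t|$ for $|t|\le c_0/\sqrt L$. If $c_0/\sqrt L<|t|\le c_0$, let $\ell$ be the largest dyadic integer with $|t|\le c_0/\sqrt\ell$. Split $S_L$ into $L/\ell\le2Lt^2/c_0^2$ blocks of length $\ell$ and condition successively. Each block contributes an error of at most $C\omega_\ell|t|$, which proves (\ref{cf}) in this range. For $|t|>c_0$, (\ref{cf}) is trivial. Theorem \ref{th4} now applies. \qed

\subsection{Proof of Theorem \ref{th2} and Corollary \ref{co1}}

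The upper bounds in Corollary \ref{co1} follow from (\ref{gen}), with $\omega_n=1$, $\omega_n=1+\ln n$ and $\omega_n=n^{1/2-\beta}$ respectively. The lower bound for $\beta>1/2$ is in Remark \ref{rem1}.

In Theorem \ref{th2}, we may replace $a_k$ by $\min(a_k,k^{-1/2})$, since the series still diverges by Cauchy's condensation test. It therefore remains to treat two cases:
\begin{description}
\item[(i)] $a_k\le k^{-1/2}$ and $\sum_kk^{-1/2}a_k=\infty$;
\item[(ii)] $a_k=k^{-\beta}$ with $0<\beta<1/2$.
\end{description}
In both cases, $\omega_n=1+\sum_{k\le n}k^{-1/2}a_k$ is admissible, and
\begin{equation}\label{abel}
\sum_{\ell\le L}(a_\ell-a_{2\ell})\sqrt\ell\ge c\,\omega_L\qquad\text{for large } L .
\end{equation}
This is immediate in case (ii). In case (i), the left side is at least $(1-2^{-1/2})\sum_{\ell\le L}a_\ell\sqrt\ell-1$.

We add to an i.i.d.\ sequence a small even function of the past at each scale. Multiscale perturbations with a large third cumulant were used by Jirak \cite{Jir26a} for the physical dependence measure. Here we must also control $\phi$.

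Let $(\zeta_k)$ be i.i.d.\ with density $\varrho(x)=\cos^2(\pi x/2)\one_{\{|x|\le1\}}$. For a small $\tau\in(0,1/7]$, put $w_\ell=\tau(a_\ell-a_{2\ell})$ and
\begin{gather*}
U_{\ell,k}=\frac1{\sqrt\ell}\sum_{i=k-\ell}^{k-1}\zeta_i,\qquad G_{\ell,k}=\E\cos U_{\ell,k}-\cos U_{\ell,k},\\
b_k=\sum_\ell\frac{w_\ell}{\sqrt\ell}\,G_{\ell,k},\qquad X_k=\zeta_k+b_k .
\end{gather*}
This sequence is stationary, centered and bounded. Note that $\sum_{\ell\ge k}w_\ell\le\tau a_k\le\tau$.

\medskip\noindent\emph{Step 1. The mixing rate.}
Fix two values of $(\zeta_i)_{i\le0}$ and a common value of $(\zeta_i)_{0<i<k}$. In each case, $\zeta_k,\dots,\zeta_n$ can be recovered recursively from $x=(X_k,\dots,X_n)$. The two conditional densities of this vector are $\prod_j\varrho(x_j-b_j)$ and $\prod_j\varrho(x_j-b_j')$, where $b_j$ and $b_j'$ depend only on $x_k,\dots,x_{j-1}$.

Put $e_j=|b_j-b_j'|$ for $k\le j\le n$, and $e_j=0$ for $0<j<k$. The two recovered values of $\zeta_j$ differ by $e_j$. Hence, for $j\ge k$,
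\[
e_j\le2\sum_{\ell\ge j}\frac{w_\ell}{\sqrt\ell}+\sum_{\ell<j}\frac{w_\ell}\ell\sum_{i=j-\ell}^{j-1}e_i .
\]
Minkowski's inequality gives $|e|\le2\tau a_k+\tau|e|$. So $|e|\le4\tau a_k$ for every $x$.

Since $\int((\sqrt\varrho)')^2=\pi^2/4$, the Hellinger affinity $\rho_j$ of the two transition densities at step $j$ is at least $1-\pi^2e_j^2/8$. The affinity of the two joint laws is the mean of $\prod_j\rho_j$ under the law with transition densities $\rho_j^{-1}\sqrt{\varrho(x_j-b_j)\varrho(x_j-b_j')}$. It is therefore at least $1-2\pi^2\tau^2a_k^2$. Consequently, the two laws differ on any event by at most $2\pi\tau a_k\le a_k$. Averaging over $(\zeta_i)_{0<i<k}$ and over one of the two pasts, and letting $n\to\infty$, we get $\phi(k)\le a_k$.

\medskip\noindent\emph{Step 2. The third moment.}
Write $S_n=\Sigma_n+\Gamma_n$, where $\Sigma_n=\sum_{k=1}^n\zeta_k$ and $\Gamma_n=\sum_{k=1}^nb_k$. For every interval $P$,
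\begin{equation}\label{L3}
\Big\|\ell^{-1/2}\sum_{k\in P}G_{\ell,k}\Big\|_3\le C\sqrt{|P|}.
\end{equation}
This is trivial if $|P|\le\ell$. Otherwise, split $P$ into residue classes modulo $\ell$, along which the terms are independent. In particular $\|\Gamma_n\|_2\le C\tau\sqrt n$, so $\sigma>0$ for small $\tau$.

Under $\zeta\mapsto-\zeta$, the sum $\Sigma_n$ is odd and $\Gamma_n$ is even. Thus
\[
\E S_n^3=3\E[\Sigma_n^2\Gamma_n]+\E\Gamma_n^3 .
\]
Consider the contribution to $\E\Gamma_L^3$ of three scales $\ell_1,\ell_2\le\ell$. Split $(0,L]$ into blocks of length $\min(\ell,L)$. A triple of blocks contributes only if their indices differ by at most $2$. By (\ref{L3}), the total contribution is at most $Cw_{\ell_1}w_{\ell_2}w_\ell L\sqrt{\min(\ell,L)}$ in absolute value. Using $\sqrt m\le\sum_{k\le m}k^{-1/2}$, we obtain
\[
|\E\Gamma_L^3|\le C\tau^2L\sum_{k\le L}k^{-1/2}\sum_{\ell\ge k}w_\ell\le C\tau^3L\omega_L .
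\]

Next, let $\hat\varrho(t)=\E\cos t\zeta_0$. For $1\le k\le n$, the sums $\Sigma_n$ and $U_{\ell,k}$ have $r=\min(\ell,k-1)$ variables in common. Differentiating $\hat\varrho^{\,r}$ twice, we find
\[
\E[\Sigma_n^2G_{\ell,k}]=r\hat\varrho^{\,\ell-1}\big(\hat\varrho\,\E\zeta_0^2+\hat\varrho''\big)+r(r-1)\hat\varrho^{\,\ell-2}(\hat\varrho')^2,
\]
where all functions are evaluated at $t=\ell^{-1/2}$. The first bracket equals $-\mathrm{Cov}(\zeta_0^2,\cos t\zeta_0)$, which is positive because $\cos t\zeta_0$ decreases with $|\zeta_0|$. Also $\hat\varrho^{\,\ell}\ge1/2$ and $|\hat\varrho'|\ge c/\sqrt\ell$. The displayed expectation is therefore non-negative, does not depend on $n\ge k$, and is at least $c\ell$ when $k>\ell$.

With (\ref{abel}), it follows that $\E S_{2L}^3-\E S_L^3\ge(c\tau-C\tau^3)L\omega_L$ for large $L$, where the constants do not depend on $\tau$. We fix $\tau$ small, so that
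\begin{equation}\label{third}
\E S_{2L}^3-\E S_L^3\ge cL\omega_L\qquad\text{for large } L .
\end{equation}

The results of Section \ref{sec4.3} apply to this sequence. By Lemma \ref{lecum} and Cauchy's estimates,
\begin{equation}\label{fourth}
\Big|\ln f_L(z)-\frac{z^2}2\E S_L^2-\frac{z^3}6\E S_L^3\Big|\le CL^{3/2}\omega_L|z|^4\qquad\text{for } |z|\le c_0/\sqrt L .
\end{equation}
Put $\theta=u/\sqrt L$, where $u>0$ is a small constant. At $|z|=\theta$, the cubic term given by (\ref{third}) is at least $cu^3\omega_L/\sqrt L$. The remainder in (\ref{fourth}), for $L$ or $2L$, is at most $Cu^4\omega_L/\sqrt L$. We fix $u$ so small that the cubic term dominates.

\medskip\noindent\emph{Step 3. Case (ii).}
By (\ref{third}) and (\ref{fourth}), one of the values $m\in\{L,2L\}$ satisfies $|\mathrm{Im}\ln f_m(i\theta)|\ge c\omega_L/\sqrt L$. Since $|f_m(i\theta)-1|\le1/2$, the same bound holds for $|\E\sin\theta S_m|$, with a smaller $c$. For any coupling, $\E\sin(\theta\sigma B_m)=0$, and so
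\[
\E\Delta_{2L}\ge\E|S_m-\sigma B_m|\ge\theta^{-1}|\E\sin\theta S_m|\ge c\omega_L .
\]
As $\Delta_n$ is non-decreasing, this proves the lower bound in Corollary \ref{co1} for $\beta<1/2$.

\medskip\noindent\emph{Step 4. Case (i).}
Here $\bar\phi(L)\le C/\sqrt L$ and $\omega_L\to\infty$. By (\ref{basic}) and the Cauchy--Schwarz inequality, $F_L(\pm\theta)\ge1/2$. Lemma \ref{lefac} then gives $F_{2L}=q_LF_L\,e^{O(1/\sqrt L)}$ at $\pm\theta$, uniformly in the past. Since the exponentials are positive, conditioning on $\F_{jL}$ yields
\[
f_{(j+2)L}(\pm\theta)=q_L(\pm\theta)\,f_{(j+1)L}(\pm\theta)\,e^{O(1/\sqrt L)}\qquad\text{for all } j\ge0 .
\]
By (\ref{third}) and (\ref{fourth}), $\ln(q_L(\theta)/q_L(-\theta))\ge c\omega_L/\sqrt L$. By Lemma \ref{lecum}, $\ln(f_L(\theta)/f_L(-\theta))=O(\omega_L/\sqrt L)$. Hence, for large $p$ and $L$,
\begin{equation}\label{signal}
\ln\frac{f_{pL}(\theta)}{f_{pL}(-\theta)}\ge\frac{c\,p\,\omega_L}{\sqrt L}.
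\end{equation}

Given $n$, let $L$ be the largest dyadic integer not exceeding $n^{1/8}$. Put $p=\lfloor(\log_2n)/100\rfloor$, $m=pL$, $N=\lfloor n/m\rfloor$ and
\[
\Theta_\pm=\frac1N\sum_{i=1}^N\exp\{\pm\theta(S_{im}-S_{(i-1)m})\}.
\]
Each summand has mean $f_m(\pm\theta)\ge1$, and by (\ref{basic}) its second moment is at most $2^p$. The covariance of two variables $V,V'$ separated by $k$ time steps is at most $2\phi(k)^{1/2}\|V\|_2\|V'\|_2$ in absolute value. Since $\phi(k)\le k^{-1/2}$,
\[
\mathrm{Var}\,\Theta_\pm\le C2^p\big(N^{-1}+n^{-1/4}\big)\le Cn^{-0.24}.
\]
So $|\Theta_\pm/f_m(\pm\theta)-1|\le n^{-1/10}$ with probability tending to one.

Let $\Theta^B_\pm$ be the same averages for $\sigma B$. For $u$ small they satisfy the same estimate, and their two means are equal. For any coupling,
\[
\Big|\ln\frac{\Theta_+}{\Theta_-}-\ln\frac{\Theta_+^B}{\Theta_-^B}\Big|\le4\theta\Delta_n .
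\]
The right side of (\ref{signal}) is at least $cn^{-1/16}$, which is much larger than $n^{-1/10}$. Hence
\[
\PP\big(\Delta_n\ge c\,\omega_L\ln n\big)\longrightarrow1 .
\]
Since $\omega_L\to\infty$, Theorem \ref{th2} follows. For $a_k=k^{-1/2}$ we have $\omega_L\ge c\ln n$, which gives the last case of Corollary \ref{co1}. \qed

\subsection{Proof of Propositions \ref{pr1} and \ref{pr2}}

\begin{proof}[Proof of Proposition \ref{pr1}]
By (\ref{KMT}), outside an event of probability $n^{-1}e^{-2x^2}$ we have $\Delta_n\le u\sigma\sqrt n$, where $u=C(x^2+\ln n)/\sqrt n$. Therefore
\[
1-\Phi(x+u)-n^{-1}e^{-2x^2}\le\PP(S_n\ge x\sigma\sqrt n)\le1-\Phi(x-u)+n^{-1}e^{-2x^2}.
\]
For $\alpha$ small and $n$ large, $u\le(1+x)/2$. Then $e^{-2x^2}\le C(1-\Phi(x+u))$, and Mills' inequality gives
\[
\Big|\ln\frac{1-\Phi(x\pm u)}{1-\Phi(x)}\Big|\le C(1+x)u .
\]
This proves the bound for $S_n$. By the reflection principle, the same argument applies to the maximum, with $2(1-\Phi)$ in place of $1-\Phi$.
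\end{proof}

\begin{proof}[Proof of Proposition \ref{pr2}]
Condition (A1) follows from Chebyshev's inequality. We prove (\ref{cf}) with $\omega_m\equiv1$, and may assume $|t|\le1$.

For $0\le k\le m$, put $\mu_k=\E[S_m|\F_k]$ and $V_k=\mathrm{Var}(S_m|\F_k)$. By (\ref{proj}), $\mu_k=S_k+O(1)$ and $V_k=\E S_{m-k}^2+O(1)$. Also $\E S_{j+1}^2-\E S_j^2=\E X_0^2+2\E[X_0S_j]=O(1)$. Hence both $\mu_k$ and $V_k$ have bounded increments. Furthermore, $(\mu_k)$ is a martingale and
\[
\E\big[V_{k+1}-V_k+(\mu_{k+1}-\mu_k)^2\,\big|\,\F_k\big]=0 .
\]
By Taylor's formula, $Z_k=\exp\{it\mu_k-t^2V_k/2\}$ satisfies $|\E[Z_{k+1}-Z_k|\F_k]|\le C|t|^3$. Since $Z_m=e^{itS_m}$, we get
\[
\big|\E[e^{itS_m}|\F_0]-Z_0\big|\le Cm|t|^3 .
\]

Finally, $|\E S_{2m}^2-2\E S_m^2|\le2\|S_m\|_1\|\E[S_m|\F_0]\|_\infty\le C\sqrt m$. Iterating gives $|\E S_m^2-m\sigma^2|\le C\sqrt m$. Hence $|Z_0-e^{-m\sigma^2t^2/2}|\le C(|t|+\sqrt m\,t^2)$, and (\ref{cf}) follows. Theorem \ref{th4} completes the proof.
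\end{proof}

\end{document}
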